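# Model selection for random design regression, from the Hellinger loss to the $\mathbb L_2$-loss

Claude

*Autonomous unpublished manuscript*

For Gaussian regression with random design and models of finite metric dimension, Birgé (2004) proved an oracle inequality for the Hellinger risk which requires no prior bound on the regression function. He left open the existence of an analogue for the $\mathbb L_2$-risk. Under the same assumption on the models, we construct a single estimator which satisfies an oracle inequality at every amplitude of the error above the noise level, the best model being allowed to change with the amplitude. At the lowest amplitude this sharpens Birgé's theorem and extends it to unbounded functions. Integration over the amplitudes gives an $\mathbb L_2$ oracle inequality, free of logarithmic factors, for every square integrable regression function. Lower bounds show that both results have the right dependence on the size of this function. We also find the exact order of the minimax $\mathbb L_2$-risk over the Besov balls on which the usual rate fails.

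*Keywords:* Besov spaces; Hellinger distance; metric dimension; model selection; random design regression; unbounded regression function

## 1. Introduction

A model selection theorem states that one estimator performs almost as well as if the best model in a given list were known. In the white noise framework, the price of a model is its squared distance to the truth plus a term proportional to its complexity (Birgé and Massart 2001; Birgé 2006). With a random design, the regression function may be large on a set which the sample does not visit. The purpose of this paper is to determine what this possibility adds to the price.

We observe $n$ independent and identically distributed pairs $(X_i,Y_i)$ with

$$Y_i=s(X_i)+\varepsilon_i,\qquad 1\le i\le n. \tag{1.1}$$

The $X_i$ have a known distribution $\mu$ on a measurable space, and $s$ is an unknown real measurable function. The errors are independent of the design and symmetric, with variance at most $\sigma^2$, where $\sigma>0$ is known. We speak of the *Gaussian case* when $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. The norm and distance of $\mathbb L_2(\mu)$ are denoted by $\|\cdot\|$ and $d$. The Hellinger distance between the distributions of one observation under $t$ and $u$ is $h(t,u)$. Unless otherwise stated, $C$ is a universal constant which may change from line to line.

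Consider countably many models $S_m\subset\mathbb L_2(\mu)$ with Euclidean metric dimensions bounded by $D_m\ge3/2$ (Definition 1 below), and weights $\Delta_m$ such that $\sum_m e^{-\Delta_m}\le1$. In the Gaussian case, Theorem 2 of Birgé (2004) provides an estimator such that, for every bounded $s$,

$$\mathbb E_s[h^2(s,\hat s)]\le C\inf_m\left\{\frac{d^2(s,S_m)}{\sigma^2}+\frac{D_m+\Delta_m}{n}\log\left(e+\frac{\|s\|_\infty}{\sigma}\right)\right\}. \tag{1.2}$$

For the $\mathbb L_2$-loss, his Theorem 3 uses another estimator, which depends on a number $B\ge e$ chosen in advance. If $\|s\|_\infty\le B\sigma$, it satisfies

$$\mathbb E_s[\|s-\hat s\|^2]\le CB^2\inf_m\left\{d^2(s,S_m)+\sigma^2\,\frac{D_m+\Delta_m}{n}\log B\right\}. \tag{1.3}$$

Birgé explicitly left open the problem of dispensing with this choice. He also showed that the usual $\mathbb L_2$-rate fails on some Besov balls of unbounded functions. This explained a restriction in Baraud (2002), but a logarithmic gap remained between the upper and lower bounds.

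Later results rest mostly on other assumptions. For a VC-subgraph model of index $V$, $\rho$-estimators have a Hellinger risk whose stochastic term is of order $(V/n)\log(e+n/V)$, and they need neither $\mu$ nor a bound on $s$ (Baraud *et al.* 2017; Baraud and Birgé 2018; Baraud and Chen 2020). The metric dimension does not control $V$, however, and the Hellinger risk does not control the $\mathbb L_2$-risk.

For the latter risk, Wegkamp (2003) and Yang (2004) assume boundedness. Mendelson (2017) obtains rates from local entropy for a convex sub-Gaussian class, and Prasadan and Neykov (2025) do so for a star-shaped class under a Bernstein-type moment condition. For one linear model, design-free bounds hold when the conditional second moment of the response is bounded (Forster and Warmuth 2002; Mourtada *et al.* 2021). The work closest in purpose to ours is Birgé (2014), which treats general models, the $\mathbb L_2$-loss and possibly unbounded parameters in density estimation, by means of truncation.

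We shall bound the expected measure of the set $\{|\hat s-s|>\tau\}$ for all $\tau$ larger than a multiple of $\sigma$, using the same estimator for every $\tau$. The best model may be different at each level. This is Theorem 1. It implies (1.2) with three improvements:

- the bias can be measured in Hellinger distance;
- the logarithm no longer multiplies $\Delta_m$;
- $\|s\|_\infty$ is replaced by a smaller norm which is finite on all of $\mathbb L_2(\mu)$.

Theorem 2 shows that the same estimator satisfies, for every $s\in\mathbb L_2(\mu)$,

$$\mathbb E_s[\|s-\hat s\|^2]\le C\inf_m\left\{d^2(s,S_m)+\sigma^2\,\frac{D_m+\Delta_m}{n}+\int_0^{(D_m+\Delta_m)/n}s^*(x)^2\,dx\right\}, \tag{1.4}$$

where $s^*$ is the non-increasing rearrangement of $|s|$. The first two terms form the white noise bound. The third is the energy carried by the largest values of $s$. This solves Birgé's problem. For bounded $s$, it also removes from (1.3) both the logarithm and the factor $B^2$ in front of the bias.

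Section 2 shows that neither the remaining logarithm in the Hellinger bound nor the last term of (1.4) can be reduced for general models. Section 3 contains the upper bounds and closes the logarithmic gap for Besov balls. Like Birgé's, our estimator is a theoretical construction, and we make no attempt to optimize constants.

## 2. The role of large values

### 2.1. From the Hellinger distance to the $\mathbb L_2$-distance

For $\tau>0$, define a distance between measurable functions by

$$\delta_\tau^2(t,u)=\int\left[\frac{(t-u)^2}{\tau^2}\wedge1\right]d\mu=\frac2{\tau^2}\int_0^\tau r\,\mu(|t-u|>r)\,dr. \tag{2.1}$$

It is non-increasing in $\tau$, while $\tau\delta_\tau(t,u)$ is non-decreasing and tends to $\|t-u\|$. In the Gaussian case,

$$h^2(t,u)=\int\left[1-\exp\left(-\frac{(t-u)^2}{8\sigma^2}\right)\right]d\mu .$$

Since $1-e^{-1/8}>1/9$, it follows that

$$\delta_\sigma^2/9\le h^2\le\delta_\sigma^2. \tag{2.2}$$

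To pass from one level to another, we shall use the following consequence of (2.1). For $K\ge1$ and $0<\tau\le\tau'\le\infty$,

$$\int(f^2\wedge\tau'^2)\,d\mu\le K^2\int(f^2\wedge\tau^2)\,d\mu+2K^2\int_\tau^{\tau'}r\,\mu(|f|>Kr)\,dr. \tag{2.3}$$

We also need to measure the largest values of a function. For $f\in\mathbb L_2(\mu)$, let $f^*(x)=\inf\{r\ge0:\mu(|f|>r)\le x\}$, which vanishes for $x\ge1$. For $v>0$, put

$$\|f\|_{(v)}^2=\frac1v\int_0^vf^*(x)^2\,dx=\frac1v\sup\left\{\int f^2\chi\,d\mu:\ 0\le\chi\le1,\ \int\chi\,d\mu\le v\right\}.$$

The second expression shows that $\|\cdot\|_{(v)}$ is a norm and that

$$\|f\|_{(v)}\le\|f\|_\infty\wedge\big(\|f\|/\sqrt v\big). \tag{2.4}$$

Moreover, if $r\ge\|f\|_{(v)}$, then $r\ge f^*(v)$, so that

$$\mu(|f|>r)\le v\qquad\text{and}\qquad\int_{\{|f|>r\}}f^2\,d\mu\le vr^2. \tag{2.5}$$

### 2.2. Two lower bounds

We use the notion of dimension of Birgé (2004).

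**Definition 1.** *A non-empty set $S\subset\mathbb L_2(\mu)$ has Euclidean metric dimension bounded by $D$ if, for each $\eta>0$, there is a set $T\subset\mathbb L_2(\mu)$ with the following two properties. Every $t\in S$ satisfies $d(t,T)\le\eta$. Every open ball of radius $x\eta$, with $x\ge2$, contains at most $x^D$ points of $T$.*

Such a net $T$ is countable, and distances to it are attained. A single point has dimension bounded by $0$. A $k$-dimensional linear space has dimension bounded by $k\log5/\log2$.

In this subsection $\mu$ is the Lebesgue measure on $[0,1]$. The two bounds hold for any error distribution. The first shows that a model of small dimension can store a great deal of information in a few high and narrow peaks.

**Proposition 1.** *Let $\tau>0$ and let $k,l$ be positive integers with $k(l+1)\le4n$. There is a set $S$, of Euclidean metric dimension bounded by $4k$, whose elements satisfy $\|s\|_\infty\le2^l\tau$ and such that every estimator satisfies*

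$$\max_{s\in S}\mathbb E_s[\delta_\tau^2(s,\hat s)]\ge\frac{kl}{32n}.$$

***Proof.*** Take disjoint intervals $A_i$ and $B_{i,j}$, for $i\le k$ and $j\le l$, all of length $1/(4n)$. Let $(\beta_1,\dots,\beta_l)$ be a Gray code, that is, a bijection from $\{0,\dots,2^l-1\}$ onto $\{0,1\}^l$ under which consecutive integers differ in exactly one digit. Let $S$ consist of the functions

$$s_c=\tau\sum_{i=1}^k\Big[c_i\mathbf 1_{A_i}+\sum_{j=1}^l\beta_j(c_i)\mathbf 1_{B_{i,j}}\Big],\qquad c\in\{0,\dots,2^l-1\}^k.$$

The codes of $c_i$ and $c_i'$ differ in at most $|c_i-c_i'|\le|c_i-c_i'|^2$ digits. With $a=\tau/(2\sqrt n)$ and $|\cdot|$ the Euclidean norm, we therefore have

$$a|c-c'|\le\|s_c-s_{c'}\|\le\sqrt2\,a|c-c'|.$$

Let $T$ be a maximal subset of $S$ with mutual distances larger than $\eta$. It is an $\eta$-net. Its points in a ball of radius $x\eta$ correspond to vectors $ac\in\mathbb R^k$ with mutual distances between $\eta/\sqrt2$ and $2x\eta$. By comparison of volumes, their number is at most $(1+4\sqrt2x)^k\le x^{4k}$ for $x\ge2$.

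Now draw $c$ uniformly, so that the $kl$ digits $\beta_j(c_i)$ are independent and uniform. Changing one digit modifies $s_c$ only on $A_i\cup B_{i,j}$. The design misses this set with probability $(1-1/(2n))^n\ge1/2$, and the digit is then still uniform given the data. For all real $z$,

$$\tfrac12\big[(z^2\wedge1)+((z-1)^2\wedge1)\big]\ge\tfrac14 .$$

Each interval $B_{i,j}$ thus contributes at least $1/(32n)$ to the Bayes risk. $\square$

With $\tau=\sigma$ and (2.2), this shows that the logarithm in (1.2) is needed in front of $D_m$. The statement concerns general models, and does not exclude better bounds for particular ones.

The second bound extends the two-point argument in Section 2.2 of Birgé (2004) to an arbitrary rearrangement.

**Proposition 2.** *Let $\varphi\in\mathbb L_2([0,1])$ be non-negative and non-increasing, and let $1\le k\le n$. There is a set $S$ of at most $2^k$ functions, contained in a linear space of dimension at most $k+1$, such that $|s|=\varphi$ for all $s\in S$ and every estimator satisfies*

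$$\max_{s\in S}\mathbb E_s[\|s-\hat s\|^2]\ge\frac14\int_0^{k/n}\varphi(x)^2\,dx.$$

***Proof.*** Multiply $\varphi$ by independent uniform signs on the intervals $I_i=[(i-1)/(2n),i/(2n))$, $i\le k$, and leave it unchanged elsewhere. With probability at least $1/2$ the design misses $I_i$, and the conditional expected loss on $I_i$ is then at least $\int_{I_i}\varphi^2$. The Bayes risk is therefore at least $\frac12\int_0^{k/(2n)}\varphi^2$. We conclude by the monotonicity of $\varphi$. $\square$

We may regard $S$ as part of one model of dimension of order $k$, or as a family of one-point models with weights $k\log2$. Both $D_m$ and $\Delta_m$ must therefore appear in the last term of (1.4), whatever the shape of $s^*$.

## 3. Risk bounds

The construction uses three lemmas. The first concerns a min–max selection rule of the kind used for $\rho$-estimators (Baraud *et al.* 2017; Baraud and Birgé 2018); see also Audibert and Catoni (2011).

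Let $U$ be a countable enumerated set and $\gamma$ a real function on $U$. Let $W(t,u)=-W(u,t)$ be real random variables. Put

$$\Upsilon(u)=\sup_{t\in U}\{W(t,u)-\gamma(t)+\gamma(u)\}\in[0,\infty].$$

The *element selected by $(W,\gamma)$* is the first $\hat u\in U$ such that $\Upsilon(\hat u)\le\inf_U\Upsilon+2$.

**Lemma 1.** *Let $t\in U$, $a\in\mathbb R$ and $L:U\to[0,\infty)$. Assume that $\mathbb E[e^{-W(t,u)}]\le e^{a-4L(u)}$ for all $u$, and that $\sum_ue^{-\gamma(u)-2L(u)}\le1$. Then*

$$\mathbb E\big[e^{L(\hat u)}\big]\le e^{1+a+\gamma(t)}.$$

***Proof.*** Let $\Xi=\sum_u\exp[2L(u)-W(t,u)-\gamma(u)]$, so that $\mathbb E[\Xi]\le e^a$. By antisymmetry, $\Upsilon(t)\le\log\Xi+\gamma(t)$. Hence

$$2L(\hat u)\le\log\Xi+W(t,\hat u)+\gamma(\hat u)\le\log\Xi+\Upsilon(\hat u)+\gamma(t)\le2\log\Xi+2\gamma(t)+2.$$

Divide by two, exponentiate and integrate. $\square$

We apply this rule to two statistics built from the clipping function $\psi(z)=(z\wedge1)\vee(-1)$ of Huber (1964). Given $N$ observations and $\tau>0$, let

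$$\zeta_i=\psi\left(\frac{(t-u)(X_i)}{\tau}\right)\psi\left(\frac{2Y_i-(t+u)(X_i)}{2\tau}\right),\qquad\zeta_i'=\zeta_i\,\mathbf 1\{|t-u|(X_i)>6\tau\},$$

and set

$$W_\tau(t,u)=\frac18\sum_{i=1}^N\zeta_i,\qquad W'_\tau(t,u)=\frac18\sum_{i=1}^N\zeta_i'.$$

Both statistics are antisymmetric in $(t,u)$.

**Lemma 2.** *If $\tau\ge4\sigma$, then, for all measurable $s,t,u$,*

$$\log\mathbb E_s\big[e^{-W_\tau(t,u)}\big]\le N\big[\delta_\tau^2(s,t)-\delta_\tau^2(t,u)/64\big],$$

$$\log\mathbb E_s\big[e^{-W'_\tau(t,u)}\big]\le N\big[\mu(|s-t|>\tau)-\mu(|t-u|>6\tau)/64\big].$$

***Proof.*** The function $\phi(z)=\mathbb E[\psi(z+\varepsilon_1/\tau)]$ is odd, non-decreasing, 1-Lipschitz and bounded by one in absolute value. For $0\le z\le1/2$, Chebyshev's inequality gives

$$\phi(z)\ge z\,\mathbb P(|\varepsilon_1|\le\tau/2)\ge3z/4 .$$

With $a=(t-u)(X_i)/\tau$ and $b=(s-t)(X_i)/\tau$, we obtain

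$$\mathbb E_s[\zeta_i\mid X_i]=\psi(a)\phi(a/2+b)\ge\tfrac38\psi^2(a)-2|\psi(a)\psi(b)|\ge\tfrac14\psi^2(a)-8\psi^2(b).$$

Thus $\mathbb E_s[\zeta_i]\ge\delta_\tau^2(t,u)/4-8\delta_\tau^2(s,t)$, while $\mathbb E_s[\zeta_i^2]\le\delta_\tau^2(t,u)$.

Next let $A=\{|t-u|>6\tau\}$. We have $\zeta_i'=1$ whenever $X_i\in A$, $|s-t|(X_i)\le\tau$ and $|\varepsilon_i|\le\tau$. Since $\mathbb P(|\varepsilon_i|>\tau)\le1/16$,

$$\mathbb E_s[\zeta_i']\ge\tfrac78\mu(A)-2\mu(|s-t|>\tau),\qquad\mathbb E_s[\zeta_i'^2]\le\mu(A).$$

Both conclusions follow from independence and the inequality $\log\mathbb E[e^{-\zeta/8}]\le-\mathbb E[\zeta]/8+\mathbb E[\zeta^2]/64$, valid for $|\zeta|\le1$. $\square$

The third lemma is deterministic. It merges functions which are accurate at different levels into one function which is accurate at all of them. The pointwise comparisons are in the spirit of Lepski (1990). Making them at every level would add up the exceptional sets, so we retain only the levels at which a computable measure of disagreement is halved.

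**Lemma 3.** *Let $a_k=2^ka_0>0$ and let $f_k$, $k\ge0$, be measurable functions. From these and $\mu$ one can construct a function $f$ with the following property. For every measurable $s$, if $\bar e_j=\sup_{k\ge j}\mu(|f_k-s|>a_k)$, then*

$$\mu(f\ne f_0)\le4\bar e_0\qquad\text{and}\qquad\mu(|f-s|>7a_j)\le13\bar e_j\quad\text{for all }j\ge0.$$

***Proof.*** The numbers

$$\theta_j=\sup_{l>k\ge j}\mu(|f_k-f_l|>2a_l)$$

are non-increasing, do not depend on $s$, and satisfy $\theta_j\le2\bar e_j$. Let $j_0=0$, and let $j_{i+1}$ be the first $j>j_i$ with $\theta_j<\theta_{j_i}/2$. If there is none, the sequence stops. Put $F_0=f_0$ and

$$F_{i+1}=\begin{cases}F_i&\text{where }|F_i-f_{j_{i+1}}|\le4a_{j_{i+1}},\\ f_{j_{i+1}}&\text{elsewhere.}\end{cases}$$

Then $|F_i-f_{j_i}|\le4a_{j_i}$ everywhere. Since $4a_{j_i}\le2a_{j_{i+1}}$, we have $F_{i+1}=F_i$ wherever $|f_{j_i}-f_{j_{i+1}}|\le2a_{j_{i+1}}$. Hence $\mu(F_{i+1}\ne F_i)\le\theta_{j_i}$.

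These bounds decrease geometrically. The sequence $(F_i)$ is therefore either finite or, almost everywhere, eventually constant. Let $f$ be its final value, and zero where there is none. Then $\mu(f\ne F_i)\le2\theta_{j_i}$, and the case $i=0$ is the first assertion.

Given $j$, let $j_i$ be the last selected index not exceeding $j$. Then $\theta_{j_i}\le2\theta_j\le4\bar e_j$. Outside a set of measure at most $2\theta_{j_i}+\theta_{j_i}+\bar e_j\le13\bar e_j$, we have

$$f=F_i,\qquad|f_{j_i}-f_j|\le2a_j,\qquad|f_j-s|\le a_j,$$

and consequently $|f-s|\le7a_j$. $\square$

### 3.1. Hellinger risk and truncated risks

Let $\{S_m\}_{m\in\mathcal M}$ be a finite or countable family of subsets of $\mathbb L_2(\mu)$, with Euclidean metric dimensions bounded by $D_m\in\{0\}\cup[1,\infty)$. Let the weights $\Delta_m$ satisfy $\sum_me^{-\Delta_m}\le1$. A finite sum $\Sigma>1$ reduces to this case on adding $\log\Sigma$ to every weight. We set

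$$v_m=\frac{D_m\vee1}{n},\qquad\Pi_m(t,\tau)=v_m\log\left(e+\frac{\|t\|_{(v_m)}}{\tau}\right)+\frac{\Delta_m}{n}.$$

The tails of the errors enter through $Q(\tau)=\sum_{i\ge1}\mathbb P(|\varepsilon_1|>2^i\tau)$, which satisfies

$$Q(\tau)\le1/3\quad\text{for }\tau\ge\sigma,\qquad\int_0^\infty\tau Q(\tau)\,d\tau\le\sigma^2/6. \tag{3.1}$$

**Theorem 1.** *Let $n\ge3$. There is an estimator $\hat s$, depending only on the models, their dimension bounds and weights, $\mu$ and $\sigma$, such that the following holds. For every measurable $s$, every $\tau\ge\sigma$, every $m\in\mathcal M$ and every $t\in S_m$,*

$$\mathbb E_s[\delta_\tau^2(s,\hat s)]\le C\big\{\delta_\tau^2(s,t)+\Pi_m(t,\tau)\big\}, \tag{3.2}$$

$$\mathbb E_s[\mu(|\hat s-s|>500\tau)]\le C\left\{\mu(|s-t|>\tau)+\Pi_m(t,\tau)+\frac{D_m}{n}\log\left(1+\frac{\delta_\tau(s,t)}{\sqrt{v_m}}\right)\right\}, \tag{3.3}$$

$$\mathbb E_s[\mu(|\hat s-s|>500\tau)]\le C\big\{\mu(|s|>\tau)+Q(\tau)/n\big\}. \tag{3.4}$$

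*In particular, in the Gaussian case,*

$$\mathbb E_s[h^2(s,\hat s)]\le C\inf_{m\in\mathcal M}\,\inf_{t\in S_m}\left\{h^2(s,t)+v_m\log\left(e+\frac{\|t\|_{(v_m)}}{\sigma}\right)+\frac{\Delta_m}{n}\right\}. \tag{3.5}$$

***Proof.*** We use three disjoint blocks of $N=\lfloor n/3\rfloor\ge n/5$ observations and the levels $\tau_k=2^{k+1}\sigma$, $k\ge0$.

*Step 1: nets and penalties.* Fix $k\ge1$. Let $T_{m,k}$ be a net for $S_m$ given by Definition 1 with $\eta=\tau_k\sqrt{v_m}$, and fix a measurable version of each of its elements. Let $U_k$ be the disjoint union of these nets over $m$. For $u\in T_{m,k}$ and any measurable $g$, put

$$G(u)=e+\frac{\|u\|_{(v_m)}}{\tau_k},\qquad H_g(u)=1+\frac{\delta_{\tau_k}(u,g)}{\sqrt{v_m}},$$

$$\gamma(u)=\Delta_m+45D_m\log G(u),\qquad\gamma_g(u)=\Delta_m+9D_m\log[G(u)H_g(u)].$$

The factor $G$ plays the part of the stratification by sup-norms in Birgé (2004). We claim that

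$$\sum_{u\in U_k}e^{-\gamma_g(u)}\le1\qquad\text{and}\qquad\gamma_g(u)\le\gamma(u)+\frac{N\delta^2_{\tau_k}(u,g)}{128}. \tag{3.6}$$

Let $z\ge e$, and suppose that $u,u'\in T_{m,k}$ both satisfy $GH_g\le z$. Then $\|u-u'\|_{(v_m)}\le2z\tau_k$ and $\delta_{\tau_k}(u,u')\le2z\sqrt{v_m}$. Splitting $u-u'$ at the height $2z\tau_k$ and using (2.5), we get

$$\|u-u'\|\le2z\tau_k\big[\delta_{\tau_k}(u,u')+\sqrt{v_m}\big]<7z^2\tau_k\sqrt{v_m}.$$

There are thus at most $(7z^2)^{D_m}\le z^{4D_m}$ such points.

If $z_1\le z_2\le\cdots$ are the values of $GH_g$ on $T_{m,k}$, counted with multiplicity, it follows that $z_i\ge e$ and $z_i^{4D_m}\ge i$. For $D_m\ge1$, this gives

$$\sum_iz_i^{-9D_m}\le e^{-1}\sum_ii^{-2}<1 .$$

For $D_m=0$ the net has one point and the sum equals one. Multiplying by $e^{-\Delta_m}$ and summing over $m$ proves the first part of (3.6).

For the second part, we use $\log G\ge1$, the bound $N\delta_{\tau_k}^2(u,g)\ge D_m(H_g(u)-1)^2/5$, and

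$$9\log y\le36+(y-1)^2/640\qquad\text{for }y\ge1.$$

The last inequality is clear for $y\le e^4$, and follows by differentiation for larger $y$.

*Step 2: the estimator.* For each $k\ge1$ we perform three operations.

(a) On the first block, let $g_k\in U_k$ be selected by $(W_{\tau_k},\gamma)$.

(b) On the second block, let $f_k\in U_k$ be selected by $(W'_{\tau_k},\gamma_{g_k})$.

(c) Let $A_k=\{|f_k|>10\tau_k\}$, and let $Z_k$ be the number of observations in the third block with $X_i\in A_k$ and $|Y_i|>2\tau_k$. Set $\bar f_k=f_k$ if $Z_k\ge N\mu(A_k)/2$, and $\bar f_k=0$ otherwise.

Finally, put $\bar f_0=g_1$ and obtain $\hat s$ by applying Lemma 3 to $(\bar f_k)_{k\ge0}$ with $a_k=17\tau_k$. Only countably many measurable operations are involved. With

$$e_k=\mu(|\bar f_k-s|>17\tau_k),\qquad\bar e_j=\sup_{k\ge j}e_k,$$

the lemma gives

$$\mu(\hat s\ne g_1)\le4\bar e_0,\qquad\mu(|\hat s-s|>119\tau_j)\le13\bar e_j. \tag{3.7}$$

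*Step 3: the errors of $g_k$ and $f_k$.* Fix $\tau\ge\sigma$, $m$ and $t\in S_m$, and drop the index $m$. Write

$$\delta=\delta_\tau(s,t),\qquad\lambda=\log(e+\|t\|_{(v)}/\tau),$$

and let $\mathcal R$ be the expression in braces in (3.3). Note that $1\le\lambda\le nv\lambda\le n\mathcal R$. Let $j$ be the first positive integer with $\tau_j\ge2\tau$. Then $\tau_j\le4\tau$, so that $119\tau_j<500\tau$.

For $k\ge j$, choose $u_k\in T_{m,k}$ with $\|t-u_k\|\le\tau_k\sqrt v$. By (2.4), the triangle inequality and Markov's inequality,

$$\log G(u_k)\le2\lambda,\qquad\delta^2_{\tau_k}(s,u_k)\le2\delta^2+2v,\qquad\mu(|s-u_k|>\tau_k)\le\mu(|s-t|>\tau)+4v\le4\mathcal R. \tag{3.8}$$

Apply Lemma 1 at $u_k$ with $L(u)=N\delta^2_{\tau_k}(u_k,u)/256$. Its assumptions hold by Lemma 2 and by (3.6) with $g=u_k$. For $\xi_k=N\delta^2_{\tau_k}(u_k,g_k)/256$, we obtain

$$\mathbb E_s[e^{\xi_k}]\le e^M,\qquad M=2n\delta^2+\Delta+93nv\lambda. \tag{3.9}$$

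Apply Lemma 1 again, conditionally on the first block, with $L(u)=N\mu(|u_k-u|>6\tau_k)/256$. Put

$$p_k=\mu(|f_k-s|>7\tau_k),\qquad H_k=H_{g_k}(u_k).$$

By (3.8), $p_k\le\mu(|f_k-u_k|>6\tau_k)+4\mathcal R$ and $\gamma_{g_k}(u_k)\le\Delta+18D\lambda+9D\log H_k$. Therefore

$$\mathbb E_s\big[e^{Np_k/256}\big]\le e^{Cn\mathcal R}\,\mathbb E_s\big[H_k^{9D}\big].$$

The last factor equals one if $D=0$. If $D\ge1$, then $nv=D$ and $H_k^2\le2+2560\,\xi_k/D$. By (3.9), $\mathbb P_s(\xi_k>M+z)\le e^{-z}$ for $z>0$, whence $(\mathbb E_s[\xi_k^r])^{1/r}\le M+r$ for $r\ge1$. Taking $r=9D/2$ gives

$$\log\mathbb E_s\big[H_k^{9D}\big]\le CD\big[1+\log(1+M/D)\big].$$

Since $1+M/D\le2(1+\delta/\sqrt v)^2(1+\Delta/D+93\lambda)$, the right-hand side is at most $Cn\mathcal R$. In all cases, then,

$$\mathbb E_s\big[e^{Np_k/256}\big]\le e^{Cn\mathcal R}\qquad\text{for every }k\ge j. \tag{3.10}$$

*Step 4: the effect of operation (c).* For $k\ge1$, let $O_k$ be the number of design points in the third block with $|s(X_i)|>\tau_k$. Let $q_k=\mathbb P(|\varepsilon_1|>\tau_k)\le1/16$. We shall find non-negative variables $V_k$ and $V_k'$ such that

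$$e_k\le5p_k+4V_k/N,\qquad\mathbb E_s[V_k]\le2, \tag{3.11}$$

$$e_k\le\mu(|s|>\tau_k)+4(O_k+V_k')/N,\qquad\mathbb E_s[V_k']\le2q_k. \tag{3.12}$$

We argue conditionally on the first two blocks and put $a=N\mu(A_k)$. If $a=0$, then $f_k$ is kept and $V_k=V_k'=0$ will do. If $a>0$, we use the inequality $(z-a/8)_+\le2z^2/a$, valid for all real $z$.

Let $V_k=(\mathbb E[Z_k]-Z_k-a/8)_+$. The variance of $Z_k$ is at most $a$, so $\mathbb E[V_k]\le2$. If $f_k$ is kept, then $e_k\le p_k$ and (3.11) holds. Suppose that it is rejected, so that $e_k\le p_k+a/N$. On $A_k$, outside a set of measure at most $p_k$, we have $|s|>3\tau_k$. Hence $\mathbb E[Z_k]\ge15a/16-Np_k$. Rejection means $Z_k<a/2$, and therefore forces $a/4\le Np_k+V_k$. This proves (3.11).

Let $Z_k'$ count the observations in the third block with $X_i\in A_k$ and $|\varepsilon_i|>\tau_k$. Its mean is $aq_k$ and its variance is at most $aq_k$. The variable $V_k'=(Z_k'-aq_k-a/8)_+$ thus has mean at most $2q_k$. If $f_k$ is rejected, then $e_k\le\mu(|s|>\tau_k)$. If it is kept, then $e_k\le\mu(|s|>\tau_k)+a/N$. In that case $a/2\le Z_k\le O_k+Z_k'$, which forces $a/4\le O_k+V_k'$. This proves (3.12).

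*Step 5: proof of (3.4) and (3.3).* Both $O_k$ and $\mu(|s|>\tau_k)$ are non-increasing in $k$. By (3.12), for every $J\ge j$,

$$\mathbb E_s[\bar e_J]\le5\mu(|s|>\tau_J)+\frac8N\sum_{k\ge J}q_k\le5\mu(|s|>\tau_J)+\frac{8Q(\tau)}N. \tag{3.13}$$

Taking $J=j$ and using (3.7) proves (3.4).

Now let $J$ be the first integer not smaller than $j$ with $\tau_J\ge2\|t\|_{(v)}$. Then $J-j\le\lceil\lambda/\log2\rceil\le3\lambda$ and $\tau_J\ge\tau+\|t\|_{(v)}$. By (2.5),

$$\mu(|s|>\tau_J)\le\mu(|s-t|>\tau)+v\le\mathcal R,$$

so that (3.13) and (3.1) give $\mathbb E_s[\bar e_J]\le C\mathcal R$. For the remaining levels, if there are any, (3.11), (3.10) and Jensen's inequality yield

$$\mathbb E_s\Big[\max_{j\le k<J}e_k\Big]\le\frac{1280}{N}\big[Cn\mathcal R+\log(3\lambda)\big]+\frac{24\lambda}{N}\le C\mathcal R.$$

Hence $\mathbb E_s[\bar e_j]\le C\mathcal R$, and (3.3) follows from (3.7).

*Step 6: proof of (3.2).* First take $\tau=\sigma$, so that $j=1$. Since $e_0\le\delta^2_{\tau_1}(s,g_1)$ and $\delta_\sigma\le4\delta_{\tau_1}$, the first part of (3.7) gives

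$$\delta_\sigma^2(s,\hat s)\le20\,\delta^2_{\tau_1}(s,g_1)+4\bar e_1.$$

By (3.8) and (3.9), the first term has expectation at most $C[\delta^2+\Pi_m(t,\sigma)]$. The second has expectation at most $C\mathcal R$, and

$$\mathcal R\le\delta^2+\Pi_m(t,\sigma)+\delta\sqrt v\le2\big[\delta^2+\Pi_m(t,\sigma)\big].$$

This proves (3.2) for $\tau=\sigma$, and (3.5) follows by (2.2).

Now let $\tau>\sigma$. Both $r\delta_r(s,t)$ and $r\Pi_m(t,r)$ are non-decreasing in $r$. For $\sigma\le r\le\tau$, (3.3) therefore gives

$$r\,\mathbb E_s[\mu(|\hat s-s|>500r)]\le C\big\{r\mu(|s-t|>r)+\tau\Pi_m(t,\tau)+\tau\sqrt v\,\delta_\tau(s,t)\big\}.$$

By (2.1), the integral of the right-hand side over $[\sigma,\tau]$ is at most $C\tau^2[\delta_\tau^2(s,t)+\Pi_m(t,\tau)]$. The case already treated gives the same bound for $\sigma^2\mathbb E_s[\delta_\sigma^2(s,\hat s)]$. We conclude by (2.3), applied between the levels $\sigma$ and $\tau$ with $K=500$. $\square$

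To compare the theorem with (1.2), let $s\in\mathbb L_2(\mu)$. By (2.4),

$$\Pi_m(t,\tau)\le\Pi_m(s,\tau)+\sqrt{v_m}\,\|s-t\|/\tau .$$

Hence (3.2) implies

$$\mathbb E_s[\delta_\tau^2(s,\hat s)]\le C\inf_{m\in\mathcal M}\left\{\frac{d^2(s,S_m)}{\tau^2}+v_m\log\left(e+\frac{\|s\|_{(v_m)}}{\tau}\right)+\frac{\Delta_m}{n}\right\}. \tag{3.14}$$

For $\tau=\sigma$ this contains (1.2), because $\|s\|_{(v_m)}\le\|s\|_\infty$. Proposition 1 shows that the logarithm is needed at every level $\tau$. For the Hellinger bound alone, the estimator $g_1$ would suffice. The rest of the construction serves to obtain (3.3), (3.4) and all levels at once.

The bias in (3.3) ignores the points where $|s-t|\le\tau$. A model which describes only the peaks of $s$ can therefore be used to control the large errors. The last term of (3.3) is the cost of this freedom. It vanishes for one-point models, but it cannot be omitted in general.

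To see this, modify the proof of Proposition 1 for large $n$. Multiply the digits by $1001$, give each $A_i$ the length $1001^2\,4^l/(4n)$, and replace the height $\tau c_i$ on $A_i$ by $2^{-l}\tau c_i$. All distances are multiplied by $1001$, so the resulting model $\{t_c\}$ still has dimension bounded by $4k$. Let $s$ be $t_c$ with its values on the $A_i$ set to zero. The first two terms of (3.3) are then at most $Ck/n$. On the other hand, when the design misses $B_{i,j}$, any estimator errs by more than $500\tau$ at each point of this interval with posterior probability at least $1/2$. The left-hand side of (3.3) is thus at least $kl/(16n)$ for some $c$.

### 3.2. $\mathbb L_2$-risk

No further construction is needed for the $\mathbb L_2$-loss.

**Theorem 2.** *Let $w_m=v_m+\Delta_m/n$. The estimator of Theorem 1 satisfies, for every $s\in\mathbb L_2(\mu)$,*

$$\mathbb E_s[\|s-\hat s\|^2]\le C\inf_{m\in\mathcal M}\left\{d^2(s,S_m)+\sigma^2w_m+\int_0^{w_m}s^*(x)^2\,dx\right\}. \tag{3.15}$$

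***Proof.*** Fix $m$ and put $\tau=\sigma\vee\|s\|_{(w_m)}$. By (2.3),

$$\|s-\hat s\|^2\le C\tau^2\delta_\tau^2(s,\hat s)+C\int_\tau^\infty r\,\mu(|\hat s-s|>500r)\,dr.$$

We have $v_m\|s\|_{(v_m)}^2\le w_m\|s\|_{(w_m)}^2\le w_m\tau^2$. Since $\log(e+z)\le1+z$, it follows that $\Pi_m(s,\tau)\le2w_m$. By (3.14), the first term has expectation at most $C[d^2(s,S_m)+\tau^2w_m]$.

By (3.4), (3.1) and (2.5), the second term has expectation at most

$$C\int_{\{|s|>\tau\}}s^2\,d\mu+\frac{C\sigma^2}{n}\le C\tau^2w_m.$$

Finally, $\tau^2w_m\le\sigma^2w_m+\int_0^{w_m}s^*(x)^2\,dx$. $\square$

If $s$ is bounded, the last term of (3.15) is at most $w_m\|s\|_\infty^2$. Up to a universal constant, the resulting bound is at least as good as (1.3) with the best choice of $B$, although no such choice is made. If $s\in\mathbb L_q(\mu)$ with $q>2$, the term is at most $w_m^{1-2/q}\|s\|_q^2$. By Proposition 2, it has the right order for each given rearrangement $s^*$.

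***An application to Besov balls.*** Theorem 2 uses the same model at all levels. The next result exploits the possibility of changing it.

Let $\mu$ be the Lebesgue measure on $[0,1]$, and write

$$\omega(s,x)_p=\sup_{0\le y\le x}\Big[\int_0^{1-y}|s(z+y)-s(z)|^p\,dz\Big]^{1/p}.$$

We consider the balls

$$\mathcal B=\{s:\ \|s\|_p\le R,\ \ \omega(s,x)_p\le Rx^\alpha\text{ for }0<x\le1\},$$

where $1\le p<2$ and $b=1/p-\alpha\in(0,1/2)$.

**Proposition 3.** *In the Gaussian case, for all $R\ge\sigma$ and $n\ge1$,*

$$\inf_{\hat s}\,\sup_{s\in\mathcal B}\mathbb E_s[\|s-\hat s\|^2]\asymp R^{2/(2\alpha+1)}\left(\frac{\sigma^2}{n}\right)^{2\alpha/(2\alpha+1)}+R^2n^{-1+2(1/p-\alpha)},$$

*where the ratio of the two sides lies between positive constants depending only on $\alpha$ and $p$.*

***Proof.*** In this proof, constants may depend on $\alpha$ and $p$. Denote the first term on the right by $\eta^2$.

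*Lower bound.* The arguments are known, and we recall them. The functions $\pm R(2n)^b\mathbf 1_{[0,1/(2n))}$ used by Birgé (2004) belong to $\mathcal B$. They give the second term, by the proof of Proposition 2 with $k=1$.

For the first term, let $M=\lceil(nR^2/\sigma^2)^{1/(2\alpha+1)}\rceil$ and $a=RM^{-\alpha}/2$. A step function with values $\pm a$ on $M$ equal intervals has $\omega(s,x)_p\le2a(Mx\wedge1)^{1/p}\le Rx^\alpha$, and so belongs to $\mathcal B$. Changing one sign produces a Kullback–Leibler divergence $2na^2/(M\sigma^2)\le1/2$ between the laws of the sample. By Pinsker's inequality, any guess of that sign is wrong with probability at least $1/4$ under the uniform prior. Summing over the intervals, as in Assouad's lemma, gives a risk of at least $a^2/4\ge\eta^2/C$.

*Preliminaries for the upper bound.* We use two classical facts.

- The embedding $B^\alpha_{p,\infty}\subset B^{1/2-b}_{2,\infty}$ (Triebel 1983) gives $\|s\|\le CR$ and $\omega(s,x)_2\le CRx^{1/2-b}$ for $s\in\mathcal B$.
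- There is an $\eta$-net $\mathcal T\subset\mathcal B$ for the $\mathbb L_2$-distance with $\log|\mathcal T|\le C(R/\eta)^{1/\alpha}=Cn\eta^2/\sigma^2$ (see Birgé and Massart 2000).

Let $s_j$ be the projection of $s\in\mathcal B$ on the step functions with $2^j$ equal steps. Then $\|s-s_j\|\le\omega(s,2^{-j})_2\le CR2^{j(b-1/2)}$, and hence $\|s_{j+1}-s_j\|_\infty\le CR2^{jb}$. Summing up to the index with $n\le2^j<2n$ and using (2.4), we obtain $\|s\|_{(1/n)}\le CRn^b$.

Let $k=\lceil8\log n\rceil$. Since $R\ge\sigma$, we can choose $\beta=CRn^b$ such that

$$\beta\ge\sigma\sqrt k\qquad\text{and}\qquad\|s\|_{(1/n)}\le\beta\quad\text{for all }s\in\mathcal B. \tag{3.16}$$

We must bound the risk by $C(\eta^2+\beta^2/n)$. For bounded $n$ the estimator zero does this, so we assume $n\ge6$ and $n\ge4k$.

*The models.* For $j\in\{1,k\}$, form $j$ disjoint groups of $\nu_j=\lfloor n/(2j)\rfloor$ observations from the first half of the sample. Let $t_j(x)$ be the average, over the groups, of the response at the design point nearest to $x$. We can write $t_j-s=B_j+E_j$, where $B_j$ depends only on the design and $E_j(x)\sim\mathcal N(0,\sigma^2/j)$.

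Among $\nu$ uniform points, the one nearest to $x$ has density at most $\nu(1-|x-y|)^{\nu-1}$ at $y$. By convexity, for $r\ge1$,

$$\mathbb E\big[\|B_j\|_r^r\big]\le2\int_0^1\nu_j(1-x)^{\nu_j-1}\omega(s,x)_r^r\,dx.$$

Both $\alpha p=1-bp$ and $1-2b$ lie in $(0,1)$, so Jensen's inequality gives

$$\mathbb E\big[\|B_k\|_p^p\big]\le CR^p(k/n)^{1-bp},\qquad\mathbb E\big[\|B_1\|^2\big]\le CR^2n^{2b-1}. \tag{3.17}$$

Moreover, by (2.5) and (3.16),

$$\mathbb E\big[\|t_j\|_\infty^2\big]\le\mathbb E\big[\max_iY_i^2\big]\le2\beta^2+2n\int_{\{|s|>\beta\}}s^2\,d\mu+C\sigma^2\log n\le C\beta^2. \tag{3.18}$$

Conditionally on the first half of the sample, apply Theorem 1 to the second half, with one-point models only. The functions $t_1$ and $t_k$ receive the weight $\log3$, and each point of $\mathcal T$ receives the weight $\log(3|\mathcal T|)$. By (2.3), it suffices to bound

$$\sigma^2\,\mathbb E_s[\delta_\sigma^2(s,\hat s)]\qquad\text{and}\qquad\int_\sigma^\infty\tau\,\mathbb E_s[\mu(|\hat s-s|>500\tau)]\,d\tau .$$

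*The choice of a model at each level.* For the first quantity, use (3.2) with a point of $\mathcal T$ within distance $\eta$ of $s$. This gives the bound

$$C\big[\eta^2+n^{-1}\sigma^2\log(e+\beta/\sigma)\big]\le C(\eta^2+\beta^2/n).$$

In the integral, use (3.3) with $t_k$ on $[\sigma,\sigma\sqrt k]$, then (3.3) with $t_1$ on $[\sigma\sqrt k,\beta]$, and finally (3.4) on $[\beta,\infty)$. The last term of (3.3) vanishes here. By (3.18), the terms $\Pi_m$ contribute at most

$$\frac Cn\int_0^\beta\big(\tau+\mathbb E[\|t_1\|_\infty+\|t_k\|_\infty]\big)\,d\tau\le\frac{C\beta^2}{n}.$$

On the first range, Markov's inequality and the Gaussian tail bound give

$$\mathbb E[\mu(|t_k-s|>\tau)]\le(2/\tau)^p\,\mathbb E\big[\|B_k\|_p^p\big]+e^{-k/8}.$$

Using (3.17), $\sigma\le R$ and $p<2$, we get

$$\int_\sigma^{\sigma\sqrt k}\tau\,\mathbb E[\mu(|t_k-s|>\tau)]\,d\tau\le CR^2k^2n^{bp-1}\le CR^2n^{2b-1}.$$

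On the second range,

$$\int_{\sigma\sqrt k}^\beta\tau\,\mathbb E[\mu(|t_1-s|>\tau)]\,d\tau\le2\,\mathbb E\big[\|B_1\|^2\big]+\int_{\sigma\sqrt k}^\infty\tau e^{-\tau^2/(8\sigma^2)}\,d\tau\le CR^2n^{2b-1}+\frac{4\sigma^2}n.$$

The third range contributes at most $C\beta^2/n$, by (2.5), (3.16) and (3.1). Adding these bounds completes the proof. $\square$

For fixed $R$ and $\sigma$, the two terms in Proposition 3 have the same order in $n$ when $2(1/p-\alpha)=1/(2\alpha+1)$. This equation defines the threshold $\alpha_l$ of Baraud (2002) and Birgé (2004). Birgé's lower bound $n^{-1+2(1/p-\alpha)}$ is therefore the exact minimax rate for $1/p-1/2<\alpha\le\alpha_l$, with no logarithmic factor even at the threshold.

## References

Audibert, J.-Y. and Catoni, O. (2011) Robust linear least squares regression. *Ann. Statist.*, **39**, 2766–2794.

Baraud, Y. (2002) Model selection for regression on a random design. *ESAIM Probab. Statist.*, **6**, 127–146.

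Baraud, Y. and Birgé, L. (2018) Rho-estimators revisited: general theory and applications. *Ann. Statist.*, **46**, 3767–3804.

Baraud, Y., Birgé, L. and Sart, M. (2017) A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.*, **207**, 425–517.

Baraud, Y. and Chen, J. (2020) Robust estimation of a regression function in exponential families. arXiv:2011.01657.

Birgé, L. (2004) Model selection for Gaussian regression with random design. *Bernoulli*, **10**, 1039–1051.

Birgé, L. (2006) Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, **42**, 273–325.

Birgé, L. (2014) Model selection for density estimation with $\mathbb L_2$-loss. *Probab. Theory Related Fields*, **158**, 533–574.

Birgé, L. and Massart, P. (2000) An adaptive compression algorithm in Besov spaces. *Constr. Approx.*, **16**, 1–36.

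Birgé, L. and Massart, P. (2001) Gaussian model selection. *J. Eur. Math. Soc.*, **3**, 203–268.

Forster, J. and Warmuth, M.K. (2002) Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, **64**, 76–102.

Huber, P.J. (1964) Robust estimation of a location parameter. *Ann. Math. Statist.*, **35**, 73–101.

Lepski, O.V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.

Mendelson, S. (2017) 'Local' vs. 'global' parameters – breaking the Gaussian complexity barrier. *Ann. Statist.*, **45**, 1835–1862.

Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2021) Distribution-free robust linear regression. arXiv:2102.12919.

Prasadan, A. and Neykov, M. (2025) Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968.

Triebel, H. (1983) *Theory of Function Spaces.* Basel: Birkhäuser.

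Wegkamp, M. (2003) Model selection in nonparametric regression. *Ann. Statist.*, **31**, 252–273.

Yang, Y. (2004) Aggregating regression procedures to improve performance. *Bernoulli*, **10**, 25–47.
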